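# A short proof of a corrected small-gain theorem for hyperbolic drilling models with distributed friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Romano and Aamo recently stated a small-gain theorem on the global boundedness and input-to-state stability of four wave equations coupled to a distributed friction law. A short, self-contained proof is given here, for Lipschitz boundary maps and arbitrary positive $C^1$ cross-sections. It combines a maximum principle for friction with an estimate for a single transmission line, and needs neither a fading-memory lemma nor auxiliary weights. Two corrections to the constants are made: the smallness condition acquires a factor $\sqrt2$, and the gains change where the fluid cross-sections vary. Explicit solutions show that the statement is false for general Lipschitz boundary maps if either correction is omitted. For the homodirectional system analysed in the original proof, the statement is proved with its printed constants. The original well-posedness theorems are recovered unchanged. It is also shown that, when the rig velocity is imposed at the boundary, the smallness condition of neither version can be met.

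## Keywords

Small-gain theorem; input-to-state stability; semilinear hyperbolic systems; distributed friction; maximum principle

## 1 Introduction

The heave of a floating rig sends pressure and stress waves down a well, where they interact with the friction between drillstring and wellbore. Romano and Aamo [1] model this process by eight hyperbolic *partial differential equations* (PDEs), coupled at each depth to the *ordinary differential equations* (ODEs) of a viscoelastic bristle law [2]. Their main result [1, Theorem 3.3] states that, under a small-gain condition, solutions exist globally, remain in a prescribed set, and obey an *input-to-state stability* (ISS) estimate.

The argument in [1] obtains solutions through an exponential rescaling and a fixed-point construction modelled on [4]. Friction is controlled by a quadratic Lyapunov function, as in [2]. The loop is then closed with the fading-memory lemma of Karafyllis and Krstić [3, Lemma 7.1], which brings in twelve weights and a perturbation argument in two further parameters. A different route to sup-norm ISS, based on Lyapunov functions and an interior condition on the source term, is due to Bastin, Coron, and Hayat [5].

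The proof below rests on three observations. First, in suitable coordinates the friction law obeys a maximum principle. Second, invariance follows from one inequality between suprema, and the same inequality, restarted at later times, gives exponential decay. Third, the friction constant in the ISS estimate is bounded below by the smallest friction coefficient. Once invariance is known, this constant absorbs the whole friction force, so that the memory of friction plays no part in the decay argument.

The theorem cannot be proved exactly as printed for all the boundary maps admitted by its hypotheses, because it is false in that generality. The precise outcome is as follows.

1. All its conclusions are proved for these boundary maps, with a factor $\sqrt2$ in the smallness condition and with corrected gains (Theorem 3.3). For constant fluid cross-sections, the gains are the printed ones.
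2. The factor $\sqrt2$ cannot be lowered, and the printed gains admit unbounded solutions when a cross-section varies (Sects. 4.1 and 4.2).
3. The printed statement holds without correction for the homodirectional system on which the proof in [1] operates (Corollary 3.1).
4. For the particular drilling boundary conditions of [1], the printed statement is true but vacuous, and so is Theorem 3.3 (Proposition 4.1).

The individual techniques have precedents. The maximum principle extends the invariant interval of the LuGre model [6] by the usual comparison argument for cooperative systems [7]. Gain matrices and restarted estimates are standard in small-gain theory [8, 9]. Variable cross-sections are treated with a weighted energy of the kind used in [10] and, for the same wave equation, in [11], together with the repeated integration along characteristics found in smoothing results such as [12]. No result from these works, or from [1], is assumed.

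Section 2 recalls the model, Sect. 3 states the results, and Sect. 4 examines their scope. Conclusions follow in Sect. 5. Appendix A contains the proofs, and Appendix B checks that the friction constants of [1] may be used.

### Notation

The maximum and Euclidean norms on $\mathbb R^n$ are $|\cdot|$ and $|\cdot|_{\mathrm E}$. For functions on $[0,1]$, their suprema are $\|\cdot\|$ and $\|\cdot\|_{\mathrm E}$. Thus $\|u\|\le\|u\|_{\mathrm E}\le\sqrt2\|u\|$ when $u$ takes values in $\mathbb R^2$. The profile $u(\cdot,t)$ is written $u(t)$, and $s_+\triangleq\max\{s,0\}$. Inequalities between vectors are componentwise. The letter $C$ stands for constants that may change from line to line.

## 2 Model

### 2.1 System in Riemann variables

The unknowns are the friction state $X(z,t)$ and four pairs $w_i=(w_i^+,w_i^-)$, with $z\in[0,1]$. They satisfy

$$
\partial_tX=F(X,w,z),\qquad(\partial_t\pm\lambda_i\partial_z)w_i^\pm=G_i^\pm(X,w,z),\qquad i\in\{1,2,3,4\},
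\tag{1a}
$$

$$
\bigl(w_i^+(0,t),\,w_i^-(1,t)\bigr)=H_i\bigl(w^+(1,t),\,w^-(0,t),\,U(t)\bigr),
\tag{1b}
$$

where the speeds $\lambda_i>0$ are constant. A *generalised solution* is a continuous pair $(X,w)$ that satisfies (1b) and the equations (1a) integrated along their characteristics.

In the drilling model, the sources are

$$
G_i^\pm=\lambda_ia_i(z)(w_i^+-w_i^-)+g_i(X,w,z),\qquad a_i\triangleq\frac{A_i'}{2A_i}.
\tag{2}
$$

Here $A_1,A_2,A_3\in C^1([0,1];\mathbb R_{>0})$ are the fluid cross-sections of the pipe, annulus, and bottom hole, and $A_4\equiv1$. The scalar functions $g_i$ collect gravity, drag, friction, and the effect of the string's geometry.

**Assumption 2.1.** The functions $F$ and $G$ are continuous, and locally Lipschitz in $(X,w)$ uniformly in $z$. The map $H$ is continuous, and Lipschitz in its first eight arguments with a constant $L_H$ independent of $U$. The input $U$ is continuous, and $h_0(t)\triangleq H(0,0,U(t))$ is bounded. The initial data $(X_0,w_0)$ are continuous and satisfy (1b) at $t=0$.

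### 2.2 Friction dynamics

Let $v\triangleq(w_4^++w_4^-)/2$ be the string velocity and $X=(f,x_1,\dots,x_n)$, where $f$ is the normalised friction force. After reversing the sign of its second family of internal states, the friction law of [1] becomes

$$
\partial_tf=-k_0\Bigl(\chi(v,z)f+v+\sum_{k=1}^n\partial_tx_k\Bigr),\qquad
\partial_tx_k=-\frac{x_k}{\tau_k}+\frac f{c_k}.
\tag{3}
$$

The coefficients $k_0,\tau_k,c_k$ are positive continuous functions of $z$. The function $\chi$, called $g$ in [1], is continuous and nonnegative.

**Assumption 2.2.** For some $\varepsilon\ge0$, $\chi(v,z)=|v|_\varepsilon/\mu(v,z)$, where $|v|_\varepsilon\triangleq\sqrt{v^2+\varepsilon}$. The coefficient $\mu$ is continuous and, for bounded functions $\mu_1$ and $\mu_2\ge0$,

$$
0<\mu_{\min}\le\mu(v,z)\le\mu_1(z)+\mu_2(z)|v|_\varepsilon .
$$

## 3 Theoretical analysis

The three theorems are numbered as their counterparts in [1].

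### 3.1 Well-posedness

**Theorem 3.1 (Local well-posedness).** *Under Assumption 2.1, system (1) has a unique maximal generalised solution on an interval $[0,t_{\max})$. If $t_{\max}<\infty$, then $\|(X,w)(t)\|\to\infty$ as $t\uparrow t_{\max}$.*

*Proof.* See Appendix A.1. ∎

**Theorem 3.2 (Global well-posedness).** *Suppose also that $F$ is given by (3) and that $|G(X,w,z)|\le C(1+|(X,w)|)$. Then $t_{\max}=\infty$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Stability analysis

From now on, $G$ and $F$ are given by (2) and (3). The friction law is considered first.

**Lemma 3.1 (Friction bound).** *Under Assumptions 2.1 and 2.2, for $t<t_{\max}$,*

$$
\|f(t)\|\le C_{f1}+C_{f2}\sup_{[0,t]}\|v\|,\qquad
\|X(t)\|\le C_{X1}+C_{X2}\sup_{[0,t]}\|v\|,\qquad C_{f1}\ge\mu_{\min}.
\tag{4}
$$

*The constants $C_{f1},C_{X1}$ depend on the data only through $X_0$, and $C_{f2},C_{X2}$ are independent of the data. One may take $C_{f2}=\sup_z\mu_2(z)$.*

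*Proof.* See Appendix A.3.1. ∎

Any nonnegative constants with these properties may be used below, including those of [1] (Appendix B).

Next, consider the $i$th transmission line alone, with a continuous scalar source $S$ and incoming values $h$:

$$
(\partial_t\pm\lambda_i\partial_z)w_i^\pm=\lambda_ia_i(w_i^+-w_i^-)+S,\qquad
\bigl(w_i^+(0,t),w_i^-(1,t)\bigr)=h(t).
\tag{5}
$$

Numbers $K_{i1}\ge1$ and $K_{i2},K_{i3}>0$ are called *valid gains* if there is a function $\kappa_i$, with $0\le\kappa_i\le K_{i1}$ and $\kappa_i(t)\to0$ as $t\to\infty$, such that every generalised solution of (5) satisfies

$$
\|w_i(t)\|\le\kappa_i(t)\|w_i(0)\|_{\mathrm E}+K_{i2}\sup_{[0,t]}|h|_{\mathrm E}+K_{i3}\sup_{[0,t]}\|S\|.
\tag{6}
$$

When $A_i$ is constant, one integration along a characteristic shows that $(1,1,1/\lambda_i)$ are valid gains. The next lemma is therefore needed only for variable cross-sections.

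**Lemma 3.2 (Gains of a transmission line).** *For any $A_i\in C^1([0,1];\mathbb R_{>0})$, the following gains are valid:*

$$
K_{i1}=K_{i2}=\lambda_iK_{i3}=\sqrt{\frac{\max A_i}{\min A_i}}\,\Bigl(1+\|a_i\|+12\|a_i\|^2\mathrm e^{2\|a_i\|+1}\Bigr).
\tag{7}
$$

*Proof.* See Appendix A.3.2. ∎

The couplings are bounded exactly as in [1]. Given $\overline w\in\mathbb R^4_{\ge0}$, let $\overline{\mathcal B}_w$ be the set of continuous profiles with $\|w_i\|_{\mathrm E}\le\overline w_i$ for all $i$.

**Assumption 3.1.** There are a continuous function $g_0$ on $[0,1]$ and nonnegative constants $\phi_{ij},\phi_{if},\psi_{ij}$, possibly depending on $\overline w$, such that, for all continuous $X$, all $w\in\overline{\mathcal B}_w$, and all $U$,

$$
\sqrt2\,\|g_i(X,w,\cdot)\|\le\phi_{i0}\|g_0\|_{\mathrm E}+\sum_{j=1}^4\phi_{ij}\|w_j\|_{\mathrm E}+\phi_{if}\|f\|,
\tag{8a}
$$

$$
|H_i(w^+(1),w^-(0),U)|_{\mathrm E}\le\psi_{i0}|H(0,0,U)|_{\mathrm E}+\sum_{j=1}^4\psi_{ij}\|w_j\|_{\mathrm E}.
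\tag{8b}
$$

The left side of (8a) is the norm $\|(g_i,g_i)\|_{\mathrm E}$ used in [1]. Define the $4\times4$ matrix $\Theta$ and the vector $b\in\mathbb R^4$ by

$$
\begin{aligned}
\theta_{ij}&\triangleq K_{i2}\psi_{ij}+K_{i3}\phi_{ij}+\mathbf 1_{\{j=4\}}K_{i3}\phi_{if}C_{f2}/\sqrt2,\\
b_i&\triangleq K_{i1}\|w_i(0)\|_{\mathrm E}+K_{i3}\phi_{if}C_{f1}+K_{i3}\phi_{i0}\|g_0\|_{\mathrm E}+K_{i2}\psi_{i0}\sup_{t\ge0}|h_0(t)|_{\mathrm E}.
\end{aligned}
\tag{9}
$$

**Theorem 3.3 (Global boundedness and ISS).** *Let Assumptions 2.1, 2.2, and 3.1 hold, and let the gains be valid, for instance those in (7). Suppose that*

$$
\sqrt2\,b<(I-\Theta)\overline w.
\tag{10}
$$

*Then system (1)–(3) has a unique generalised solution, which is global and bounded, and $w(t)\in\overline{\mathcal B}_w$ for all $t\ge0$. Moreover,*

$$
\|w(t)\|\le\gamma\Bigl(\mathrm e^{-\delta t}\|w_0\|+C_{f1}+\|g_0\|_{\mathrm E}+\sup_{[0,t]}|h_0|_{\mathrm E}\Bigr),
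\tag{11a}
$$

$$
\|(X,w)(t)\|\le\gamma\Bigl(\|w_0\|+C_{X1}+C_{f1}+\|g_0\|_{\mathrm E}+\sup_{[0,t]}|h_0|_{\mathrm E}\Bigr).
\tag{11b}
$$

*The constants $\gamma,\delta>0$ may depend on $\overline w$, but are the same for all initial data and inputs satisfying (10).*

*Proof.* See Appendix A.3.3. ∎

**Remark 3.1 (Comparison with the printed statement).** The statement [1, Theorem 3.3] has the same conclusions, with constants that also depend on $\overline w$. Its hypotheses differ in three respects.

First, it multiplies terms of (9) by weights larger than one, built from a parameter vector $\eta$, and requires the resulting matrix to have spectral radius below one. This only strengthens the hypotheses, and Theorem 3.3 shows that the weights are unnecessary.

Second, it omits the factor $\sqrt2$ in (10).

Third, it uses the gains

$$
K_{i1}=\sup_{z'\le z}\Gamma_i(z,z'),\qquad K_{i2}=\sup_z\Gamma_i(z,0),\qquad K_{i3}=\frac1{\lambda_i}\sup_z\int_0^z\Gamma_i(z,z')\,\mathrm dz',
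\tag{12}
$$

where $\Gamma_i\triangleq\sqrt{1+\alpha_i^2}+|\alpha_i|$ and $\alpha_i(z,z')\triangleq\frac12\ln\bigl(A_i(z)/A_i(z')\bigr)$. For constant $A_i$, (7) and (12) agree.

The last two differences come from the substitution $\xi_i(z)=(w_i^+(z),w_i^-(1-z))$ made in [1]. It does not preserve $\|\cdot\|_{\mathrm E}$. It also turns $w_i^+(z)-w_i^-(z)$ into the nonlocal term $\xi_i^+(z)-\xi_i^-(1-z)$, which is then treated as local. For the local homodirectional system so obtained, the printed constants are correct.

**Corollary 3.1 (Homodirectional system).** *Replace $\partial_t\pm\lambda_i\partial_z$ by $\partial_t+\lambda_i\partial_z$ in (1a), and (1b) by $w(0,t)=H(w(1,t),U(t))$. Let Assumptions 2.1, 2.2, and 3.1 hold with these traces. Then the conclusions of Theorem 3.3 hold with the gains (12), under the condition $b<(I-\Theta)\overline w$.*

*Proof.* See Appendix A.3.4. ∎

**Remark 3.2 (Role of friction).** If $\mu$ is bounded, as in the simulations of [1], one may take $\mu_2=0$ and hence $C_{f2}=0$. The friction term then disappears from $\Theta$ and remains only in $b$.

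**Remark 3.3 (Arbitrary data).** Suppose that (8) holds for every $\overline w$ with the same coefficients, and that $\Theta$ has spectral radius below one. Then any data satisfy (10) when $\overline w$ is a large multiple of $(I-\Theta)^{-1}(1,1,1,1)^{\mathrm T}$. Theorem 3.3 thus applies to all data, with the constants belonging to that $\overline w$.

## 4 Scope of the criterion

In the two examples below, $g_i\equiv0$ for all $i$, so that every $\phi$ coefficient may be taken to be zero. In the model of [1], this describes a horizontal well without drag, containing a uniform, neutrally buoyant string. The cross-sections $A_1,A_2$ are constant, $\lambda_3=1$, and $w_i\equiv0$, $H_i\equiv0$ for $i\ne3$.

### 4.1 Necessity of the factor $\sqrt2$

Let $A_3$ be constant and $H_3\equiv0$. Then $\Theta=0$ and $b_i=\|w_i(0)\|_{\mathrm E}$, with or without weights. Let $w_3^+(0)$ and $w_3^-(0)$ be symmetric tent profiles of height one, supported on $[0,\frac12]$ and $[\frac12,1]$ respectively. Then $b=(0,0,1,0)^{\mathrm T}$.

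At $t=\frac14$, the two peaks meet and $\|w_3(t)\|_{\mathrm E}=\sqrt2$. The solution therefore leaves $\overline{\mathcal B}_w$ whenever $\overline w_3<\sqrt2$. Hence no smaller factor can replace $\sqrt2$ in (10).

### 4.2 Failure of the printed gains for variable cross-sections

Let $A_3(z)=\mathrm e^{2z}$, so that $a_3=1$, and let

$$
H_3=\bigl(-\mathrm e^{-1}w_3^+(1)+U_1,\ 0\bigr).
$$

Then (8b) holds for every $\overline w$, with $\psi_{30}=1$, $\psi_{33}=\mathrm e^{-1}$, and all other coefficients zero. Formula (12) gives $K_{32}=1+\sqrt2$. The weights $(\eta_{31},\eta_{32},\eta_{33})=(1.1,22,22)$ are allowed in [1], since their reciprocals sum to one. With them, the only nonzero entry of the printed matrix is

$$
\eta_{31}K_{32}\psi_{33}=1.1\,(1+\sqrt2)/\mathrm e<1.
$$

For any compatible data and bounded continuous input, the printed hypotheses thus hold once $\overline w$ is large. This remains so with any fixed factor in front of $b$.

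Now put $x\triangleq1-z$, $\omega\triangleq\sqrt{1+\pi^2}$, and

$$
u_-\triangleq\omega x\cos(\pi x)\cos(\omega t)-\pi t\sin(\pi x)\sin(\omega t),\qquad u_+\triangleq(\partial_t-\partial_z)u_-.
$$

Differentiation gives $(\partial_t+\partial_z)u_+=-u_-$, so $w_3^\pm=\mathrm e^zu_\pm$ solves the PDEs. At the boundary,

$$
u_-(1,t)=0,\qquad u_+(1,t)=\omega\cos\omega t-\pi^2t\sin\omega t,\qquad u_+(0,t)+u_+(1,t)=\omega^2\sin\omega t.
$$

Hence (1b) holds with the bounded input $U_1(t)=\omega^2\sin\omega t$, whilst $w_3$ is unbounded.

### 4.3 The drilling boundary conditions

Every pipe configuration in [1] imposes $v(0,t)=v_{\mathrm{rig}}(t)$, where $v_{\mathrm{rig}}$ is a component of $U$. Equivalently, the first component of $H_4$ is $-w_4^-(0)+2v_{\mathrm{rig}}$.

**Proposition 4.1 (Imposed rig velocity).** *For such a boundary map, Assumption 3.1 is incompatible with $b<(I-\Theta)\overline w$, both for the gains (12) and for any valid gains.*

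*Proof.* In (12), $K_{42}=1$. For valid gains, applying (6) to the constant solution $w_4=(1,0)$ and letting $t\to\infty$ gives $K_{42}\ge1$. Apply (8b) with $U=U(0)$ to the profile whose only nonzero component is $w_4^-\equiv\pm\overline w_4$. For one of the two signs, $|H_4|_{\mathrm E}\ge\overline w_4$. Therefore

$$
\overline w_4\le\psi_{40}|h_0(0)|_{\mathrm E}+\psi_{44}\overline w_4\le b_4+(\Theta\overline w)_4.\qquad∎
$$

## 5 Conclusions

With corrected constants, the boundedness and ISS theorem of [1] follows from a maximum principle, a linear estimate for one line, and a geometric recursion. The proof removes the auxiliary weights and, for bounded friction coefficients, the friction term in the gain matrix. No optimality is claimed for the gains (7) when the cross-sections vary. The criterion requires boundaries that absorb part of each incident wave. A stability result for the perfectly reflecting rig boundary remains outside its scope.

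## Appendix A Technical results

### A.1 Local well-posedness

*Proof of Theorem 3.1.* Write $Y=(X,w)$ and let $T\le T_0\triangleq\min_i\lambda_i^{-1}$. Replace $(F,G)$ in (1a) by a given continuous function $S$ on $[0,1]\times[0,T]$. The resulting problem has exactly one solution $\mathcal TS$, which is explicit. Indeed, since $T\le T_0$, the outgoing traces $w^+(1,t)$ and $w^-(0,t)$ are initial values plus integrals of $S$. Equation (1b) then gives the incoming traces, and integration along characteristics gives the rest. The result is continuous by compatibility.

With $C_0\triangleq1+L_H$, this construction yields

$$
\|\mathcal TS(t)\|\le\sup|h_0|+C_0\Bigl(\|Y_0\|+\int_0^t\|S\|\Bigr),\qquad
\|\mathcal TS(t)-\mathcal T\tilde S(t)\|\le C_0\int_0^t\|S-\tilde S\|.
\tag{13}
$$

Let $R\ge1+\sup|h_0|+C_0\|Y_0\|$. On $\{|Y|\le R\}$, the function $(F,G)$ is bounded and Lipschitz. By (13), $Y\mapsto\mathcal T\bigl((F,G)(Y)\bigr)$ is therefore a contraction of the closed ball of radius $R$ in $C^0([0,1]\times[0,T])$, for some $T>0$ depending only on $R$. Its fixed point is a solution. Uniqueness follows from the second inequality in (13) and Grönwall's inequality.

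A solution satisfies the compatibility condition at every time, so it can be restarted, for a duration that depends only on a bound for its current norm. This gives the maximal solution and the blow-up alternative. ∎

### A.2 Global well-posedness

In the variables $y_k\triangleq c_kx_k/\tau_k$, the friction law (3) reads

$$
\partial_tf=-k_0\Bigl(\chi f+v+\sum_k\frac{f-y_k}{c_k}\Bigr),\qquad\partial_ty_k=\frac{f-y_k}{\tau_k}.
$$

Let $M\triangleq\max\{|f|,|y_1|,\dots,|y_n|\}$, which is equivalent to $|X|$ uniformly in $z$. For fixed $z$, its right derivative $\partial_t^+M$ is the largest derivative among those of the functions $\pm f,\pm y_k$ that equal $M$. If $\pm y_k=M$, then $\pm\partial_ty_k\le0$. If $\pm f=M$, then $\pm\partial_tf\le k_0(|v|-\chi M)$. Hence

$$
\partial_t^+M\le k_0\bigl(|v|-\chi M\bigr)_+ .
\tag{14}
$$

*Proof of Theorem 3.2.* Since $\chi\ge0$, (14) gives $\|X(t)\|\le C\bigl(\|X_0\|+\int_0^t\|w\|\bigr)$. For the components $w$, the first bound in (13) involves only $G$, which grows at most linearly. Thus

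$$
\|Y(t)\|\le C\Bigl(1+\sup|h_0|+\|Y_0\|+\int_0^t\|Y\|\Bigr),\qquad t<\min\{T_0,t_{\max}\}.
$$

Grönwall's inequality, applied on successive intervals of length $T_0$, excludes blow-up. ∎

### A.3 Stability

#### A.3.1 Proof of Lemma 3.1

Under Assumption 2.2, the right side of (14) vanishes whenever $M\ge\mu(v,z)$. Therefore

$$
M(z,t)\le\max\Bigl\{M(z,0),\ \sup_{s\le t}\mu(v(z,s),z)\Bigr\}.
$$

Since $|v|_\varepsilon\le|v|+\sqrt\varepsilon$, this gives $\|M(t)\|\le C_{f1}+C_{f2}\sup_{[0,t]}\|v\|$, with

$$
C_{f1}\triangleq\sup_z\max\bigl\{M(z,0),\ \mu_1(z)+\mu_2(z)\sqrt\varepsilon\bigr\},\qquad C_{f2}\triangleq\sup_z\mu_2(z).
$$

Now (4) follows from $|f|\le M$, $|X|\le CM$, and $C_{f1}\ge\mu(0,z)\ge\mu_{\min}$. ∎

#### A.3.2 Proof of Lemma 3.2

Drop the index $i$ and put $\bar a\triangleq\|a\|$. Rescale time so that the speed is one. The functions $u_\pm\triangleq w^\pm/\sqrt A$ then satisfy

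$$
(\partial_t\pm\partial_z)u_\pm=\mp a\,u_\mp+\tilde S,\qquad\tilde S\triangleq S/(\lambda\sqrt A).
\tag{15}
$$

Fix $t$, and let

$$
D_h\triangleq\frac{\sup_{[0,t]}|h|_{\mathrm E}}{\sqrt{\min A}},\qquad D_S\triangleq\frac{\sup_{[0,t]}\|S\|}{\lambda\sqrt{\min A}},\qquad D\triangleq D_h+D_S.
$$

**Pointwise bound.** Integrate (15) along the backward characteristic through $(z,t)$, and insert the corresponding formula for $u_\mp$ in the integral. Each characteristic lasts at most one unit of time. The data therefore contribute at most $(1+\bar a)(\mathbf 1_{\{t\le2\}}\|u(0)\|+D)$.

The remainder is at most $\bar a^2\iint|u_\pm(z\mp s\pm s',\,t-s-s')|\,\mathrm ds'\,\mathrm ds$, over a subset of $[0,1]^2$. The affine map in the argument has Jacobian of modulus $2$, and sends this subset into $[0,1]\times[(t-2)_+,t]$. Hence

$$
\|u(t)\|\le(1+\bar a)\bigl(\mathbf 1_{\{t\le2\}}\|u(0)\|+D\bigr)+\bar a^2\sup_{[(t-2)_+,\,t]}\|u\|_{L^2},
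\tag{16}
$$

where $\|u\|_{L^2}^2\triangleq\int_0^1(u_+^2+u_-^2)\,\mathrm dz$.

**Energy bound.** Let $m(z)\triangleq\frac12\mathrm e^{-(2\bar a+1)z}$, $\nu\triangleq m(1)/6$, and

$$
\mathcal E\triangleq\int_0^1\bigl[(1+m)u_+^2+(1-m)u_-^2\bigr]\mathrm dz,\qquad\text{so that}\qquad\tfrac12\|u\|_{L^2}^2\le\mathcal E\le\tfrac32\|u\|_{L^2}^2.
$$

Each function $(1\pm m)u_\pm^2$ has a continuous derivative along its characteristics. By Fubini's theorem, the usual energy identity therefore holds for generalised solutions. Discarding the outgoing fluxes, and applying the Cauchy–Schwarz inequality to the source, gives on $[0,t]$

$$
\dot{\mathcal E}\le\tfrac32D_h^2+2D_S\sqrt{2\mathcal E}+\int_0^1\bigl[m'(u_+^2+u_-^2)-4am\,u_+u_-\bigr]\mathrm dz.
$$

Since $m'=-(2\bar a+1)m$, the integral is at most $-m(1)\|u\|_{L^2}^2\le-4\nu\mathcal E$. Also, $2D_S\sqrt{2\mathcal E}\le2\nu\mathcal E+D_S^2/\nu$ and $\frac32\le1/\nu$. Thus $\dot{\mathcal E}\le-2\nu\mathcal E+D^2/\nu$, and

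$$
\|u(s)\|_{L^2}\le\sqrt3\,\mathrm e^{-\nu s}\|u(0)\|_{\mathrm E}+D/\nu,\qquad s\le t.
$$

Insert this in (16) and return to $w=\sqrt A\,u$. The coefficient of the initial norm tends to zero as $t\to\infty$. Since $\sqrt3\le1/\nu=12\mathrm e^{2\bar a+1}$, estimate (6) holds with the gains (7). ∎

#### A.3.3 Proof of Theorem 3.3

Put $r\triangleq\overline w/\sqrt2$. Condition (10) says that $b+\Theta r<r$, and in particular $r>0$.

**The basic inequality.** A profile with $\|w_j\|\le r_j$ for all $j$ lies in $\overline{\mathcal B}_w$. For such a profile,

$$
\|g_i\|\le\frac{\phi_{i0}\|g_0\|_{\mathrm E}+\phi_{if}\|f\|}{\sqrt2}+\sum_j\phi_{ij}\|w_j\|,\qquad
|H_i|_{\mathrm E}\le\psi_{i0}|h_0|_{\mathrm E}+\sum_j\psi_{ij}\|w_j\|.
$$

The first bound follows from (8a) and $\|w_j\|_{\mathrm E}\le\sqrt2\|w_j\|$. The second is (8b) applied to the profile $z\mapsto\bigl(z\,w_j^+(1),(1-z)w_j^-(0)\bigr)$, which has the same outgoing traces and Euclidean norm at most $\|w_j\|$.

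Take the maximal solution of Theorem 3.1, and suppose that $\|w_j\|\le r_j$ on $[s,t]$ for all $j$. Starting (6) at time $s$ gives

$$
\|w_i(t)\|\le\kappa_i(t-s)\|w_i(s)\|_{\mathrm E}+\sum_j(K_{i2}\psi_{ij}+K_{i3}\phi_{ij})\sup_{[s,t]}\|w_j\|+d_i(t),
\tag{17}
$$

where

$$
d_i(t)\triangleq K_{i2}\psi_{i0}\sup_{[0,t]}|h_0|_{\mathrm E}+\frac{K_{i3}}{\sqrt2}\Bigl(\phi_{i0}\|g_0\|_{\mathrm E}+\phi_{if}\sup_{[0,t]}\|f\|\Bigr).
$$

**Invariance.** Initially, $\|w_i(0)\|\le b_i<r_i$. Suppose that $t$ is the first time at which some $\|w_i(t)\|$ equals $r_i$. Since $|v|\le\|w_4\|$, (4) gives

$$
\sup_{[0,t]}\|f\|\le C_{f1}+C_{f2}r_4.
\tag{18}
$$

Then (17) with $s=0$ yields $\|w_i(t)\|\le b_i+(\Theta r)_i<r_i$, a contradiction. Hence $\|w_i\|<r_i$ throughout, and $w$ stays in $\overline{\mathcal B}_w$. By (4), $X$ is bounded too. Therefore $t_{\max}=\infty$, and (17) and (18) hold for all $0\le s\le t$.

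**Decay.** Let $\vartheta\triangleq\max_i(\Theta r)_i/r_i<1$ and $q\triangleq(1+\vartheta)/2$. Choose $T>0$ such that $\sqrt2\,\kappa_i\le q-\vartheta$ on $[T,\infty)$ for all $i$. Fix $t$, and set

$$
N(s)\triangleq\max_i\sup_{[s,t]}\frac{\|w_i\|}{r_i},\qquad d\triangleq\max_i\frac{d_i(t)}{r_i}.
$$

Divide (17) by $r_i$ and take the supremum over final times, first in $[0,t]$ and then in $[s+T,t]$. This gives

$$
N(0)\le C\|w_0\|+\vartheta N(0)+d,\qquad N(s+T)\le qN(s)+d\quad(s+T\le t).
$$

Iterating the second inequality gives $N(t)\le q^{\lfloor t/T\rfloor}N(0)+d/(1-q)$, and the first bounds $N(0)$. With $\delta\triangleq T^{-1}\ln(1/q)$, it follows that

$$
\|w(t)\|\le C\Bigl(\mathrm e^{-\delta t}\|w_0\|+\sup_{[0,t]}\|f\|+\|g_0\|_{\mathrm E}+\sup_{[0,t]}|h_0|_{\mathrm E}\Bigr).
$$

Finally, (18) and $C_{f1}\ge\mu_{\min}$ give $\sup_{[0,t]}\|f\|\le(1+C_{f2}r_4/\mu_{\min})\,C_{f1}$, which proves (11a). Using (11a) to bound $\sup_{[0,t]}\|v\|$ in (4) proves (11b). None of $\vartheta$, $T$, and $C$ depends on the initial data or the input. ∎

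#### A.3.4 Proof of Corollary 3.1

Theorem 3.1 and Lemma 3.1 hold with the same proofs. The two components of $w_i$ now share their characteristics. Along these, the transition matrix of the linear part is

$$
I+\alpha_i(z,z')\begin{bmatrix}1&-1\\1&-1\end{bmatrix},
$$

whose Euclidean operator norm is $\Gamma_i(z,z')$. Variation of constants gives, with the gains (12),

$$
\|w_i(t)\|_{\mathrm E}\le K_{i1}\mathbf 1_{\{\lambda_it\le1\}}\|w_i(0)\|_{\mathrm E}+K_{i2}\sup_{[0,t]}|h|_{\mathrm E}+K_{i3}\sqrt2\sup_{[0,t]}\|S\|.
$$

Inserting (8) directly yields (17) with every $w_j$ measured in $\|\cdot\|_{\mathrm E}$, with $r=\overline w$, and without the factor $1/\sqrt2$ in $d_i$. Since $|v|\le\|w_4\|_{\mathrm E}/\sqrt2$, (18) holds with $C_{f2}/\sqrt2$ in place of $C_{f2}$. The invariance step therefore again gives the bound $b+\Theta r<r$, and the decay step applies unchanged in this norm. ∎

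## Appendix B Additional details: the friction constants of [1]

This appendix is not used in the proofs above. It condenses the energy argument of [1, 2], to confirm that the constants chosen in [1] satisfy (4).

Let $V\triangleq\frac12\bigl(f^2/k_0+\sum_kc_kx_k^2/\tau_k\bigr)$ and $P\triangleq\sqrt{2k_0V}\ge|f|$. Let $\Lambda(z)$ be the least number such that

$$
P^2\le\Lambda\Bigl(f^2+\sum_k\frac{(f-y_k)^2}{c_k}\Bigr)\quad\text{for all }X.
$$

In the notation of [1], $\Lambda=2k_0/q_f$. Taking $f=y_1=\dots=y_n=1$ shows that $\Lambda\ge1$. The constants of [1] are

$$
C_{f1}=\sup_z\max\Bigl\{P(z,0),\ \Lambda\bigl(\mu_1+\max\{\mu_2,1\}\sqrt\varepsilon\bigr)\Bigr\},\qquad C_{f2}=\sup_z\Lambda\max\{\mu_2,1\},
$$

so $C_{f1}\ge\mu_{\min}$. Since $|v|\le\min\{\chi,1\}\max\{\mu,|v|_\varepsilon\}$, Eq. (3) gives

$$
\partial_tV=-vf-\chi f^2-\sum_k\frac{(f-y_k)^2}{c_k}\le\min\{\chi,1\}\,P\Bigl(\max\{\mu,|v|_\varepsilon\}-\frac P\Lambda\Bigr).
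$$

Thus $P$ cannot increase whilst it exceeds $\Lambda\max\{\mu,|v|_\varepsilon\}$, and $\|P(t)\|\le C_{f1}+C_{f2}\sup_{[0,t]}\|v\|$. As $|f|\le P$ and $|X|\le CP$, (4) follows.
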